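\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Bx}{\bm{x}}
\newcommand{\Bc}{\bm{c}}
\newcommand{\cV}{{\cal V}}
\newcommand{\md}{\operatorname{md}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The Markov degree of two-state toric Markov chain models
with recurring regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-state toric Markov chain model of length $T$ without
initial parameters, in which a given schedule assigns one of $k$ sets of
transition parameters (regimes) to each step. For $k=1$ Hara and Takemura
found a Markov basis of degree at most three. We prove that for each fixed
$k\ge2$ the largest Markov degree over all schedules has exact order $T^k$.
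More precisely, for fixed $k$, the largest Markov degree over schedules in
which $r$ regimes recur after an interruption is bounded if $r\le1$ and has
exact order $T^r$ if $r\ge2$. The lower bound comes from explicit
indispensable moves which change the initial frequencies.
\end{abstract}

\section{Introduction}

Let $\omega=(s_1,\dots,s_T)\in\{1,2\}^T$ be a path of a two-state chain.
Let $\Bc=(c_1,\dots,c_{T-1})$ be a known sequence containing $k$ distinct
labels. We call $\Bc$ a \emph{schedule} and the labels \emph{regimes}. Our
subject is the toric model
\begin{equation}\label{eq:model}
p(\omega)\ \propto\ \beta^{(c_1)}_{s_1s_2}\,\beta^{(c_2)}_{s_2s_3}\cdots
\beta^{(c_{T-1})}_{s_{T-1}s_T}.
\end{equation}
The label may be a season or a treatment shared by all observed
individuals. Thus \eqref{eq:model} is a toric counterpart of binary chains
with covariates (Muenz and Rubinstein \cite{MR}). It is also a linear-chain
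conditional random field \cite{LMP} with a fixed input. Exact conditional
tests of the model can be carried out with a Markov basis (Diaconis and
Sturmfels \cite{DS}). The \emph{Markov degree} $\md(\Bc)$ is the least $D$
such that the moves of degree at most $D$ form a Markov basis.

The two extreme schedules are well understood. If all labels are distinct,
the model is decomposable and $\md(\Bc)\le2$. If $k=1$, it is the toric
homogeneous Markov chain (THMC) model without initial parameters. For this
model Hara and Takemura \cite{HT} proved $\md(\Bc)\le3$ for all $T$, a bound
suggested by computations of Eriksson \cite{Er}. They started from the
basis of degree two for the model with initial parameters \cite{TH} and
added moves which change the initial frequencies by one. They also asked,
for other nested toric models, which moves are needed to pass between
fibers of the larger model.

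Later work has concentrated on homogeneous chains with more states. For
three states without self-loops and initial parameters, Haws, Mart\'in del
Campo, Takemura and Yoshida \cite{HMTY} bounded the Markov degree by six,
and Nor\'en \cite{No} showed that it is two. Gasbarra et al.\ \cite{Ga}
study the ideals of homogeneous and of fully nonhomogeneous multistate
chains. We know of no earlier study of the Markov degree for the schedules
between the two extremes. The general bound of Eisenbrand, Hunkenschr\"oder
and Klein \cite{EHK} for Graver bases gives $\md(\Bc)=O(T^{3k+1})$ for
fixed $k$.

We determine how far the boundedness in \cite{HT} extends in terms of the
number $r$ of regimes which return after an interruption. For fixed $k$ and
$r=0,1,2,3,4,\dots$, the largest Markov degree has order
\[
1,\quad 1,\quad T^2,\quad T^3,\quad T^4,\ \dots
\]
In particular two states and two regimes can require a move of degree
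about $T^2/8$. Our large moves change the initial frequencies, so they are
of the kind asked about in \cite{HT}.

Section 2 sets up notation and a decomposition of the difference of two
tables. The results are stated in Section 3 and proved in Section 4.
Section 5 shows their effect on an exact test in a small case, and
Section 6 contains some remarks.

\section{Preliminaries}

\subsection{Notation and terminology}

Step $t$ leads from time $t$ to time $t+1$. A \emph{phase} is a maximal
interval of steps with the same label. A regime \emph{recurs} if it has at
least two phases; otherwise its phase is called a \emph{single phase}. Let
$L_a$ be the number of steps of regime $a$. In paths and schedules,
exponents denote repetition.

A table $\Bx$ is a multiset of $n$ paths. Let $X^t=(X^t_{ij})$ be the
$2\times2$ matrix counting its transitions $i\to j$ at step $t$, and let
$y(t)$ be the number of its paths in state 1 at time $t$. We call $y(1)$
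the \emph{initial frequency}. The sufficient statistic of \eqref{eq:model}
consists of the \emph{totals}
\[
b^a=\sum_{t:\,c_t=a}X^t
\]
of the regimes. The totals determine $n$. A \emph{fiber} is the set of
tables with given totals. A \emph{move} is the difference of two tables in
a fiber, and its \emph{degree} is the sum of its positive entries. A move
changes each $y(t)$ by at most its degree. A \emph{Markov basis} is a set
of moves by which each fiber is connected. If a fiber has exactly two
tables, their difference belongs, up to sign, to every Markov basis and is
called \emph{indispensable}.

An \emph{array} of length $L$ is any sequence $X=(X^1,\dots,X^L)$ of
nonnegative integer $2\times2$ matrices. We view it as a directed
multigraph with $X^t_{ij}$ edges from the node $(i,t)$ to the node
$(j,t+1)$. An edge is a \emph{stay} if $i=j$ and a \emph{switch} otherwise.
An array is a \emph{flow} if in-degree equals out-degree at all times
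$2,\dots,L$. The flows are exactly the arrays of tables.

\subsection{Known results}

\begin{proposition}[\cite{TH} for (i), (ii); \cite{HT} for (iii)]
\label{prop:known}\
\begin{enumerate}
\item[(i)] Tables with the same flow are connected by moves of degree two
which preserve the flow.
\item[(ii)] For $k=1$, tables with the same total and the same initial
frequency are connected by moves of degree at most two which preserve both.
\item[(iii)] For $k=1$, each fiber is connected by moves of degree at most
three which change the initial frequency by at most one. Hence the initial
frequencies in a fiber form an interval of integers.
\end{enumerate}
\end{proposition}

These statements are trivial for $T=2$. We also use two classical facts.

\begin{proposition}\label{prop:classical}\
\begin{enumerate}
\item[(i)] (Hobby and Rice \cite{HR}.) For an integrable
$f:[0,N]\to{\mathbb R}^m$ there is a function
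$\varepsilon:[0,N]\to\{\pm1\}$ with at most $m$ points of sign change such
that $\int\varepsilon f=0$.
\item[(ii)] (Steinitz lemma; Grinberg and Sevast'yanov \cite{GS}.) For any
norm on ${\mathbb R}^m$, finitely many vectors of norm at most one with sum
zero can be ordered so that all partial sums have norm at most $m$.
\end{enumerate}
\end{proposition}

\subsection{Decomposition of differences}

\begin{lemma}\label{lem:degree}
Let $X,Y$ be the flows of two tables in a fiber, and let $D\ge2$. Suppose
that deleting at most $D$ edge-disjoint directed paths, of any lengths,
from $X$ leaves an array which is entrywise at most $Y$. Then the two
tables are connected by moves of degree at most $D$.
\end{lemma}

\begin{proof}
At each inner node of $X$ match incoming with outgoing edges, extending the
pairs used by the given paths. This gives a table with flow $X$ in which at
most $D$ full paths cover the given ones. Removing these full paths leaves
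a flow $X_0\le Y$. Replace them by a decomposition of the flow $Y-X_0$ into
full paths. This is a move of degree at most $D$ to a table with flow $Y$.
Now apply Proposition \ref{prop:known}(i) on both sides.
\end{proof}

Two arrays $X,Y$ of length $L$ are \emph{compatible} if there are integers
$h_1,\dots,h_{L+1}$, called \emph{heights}, such that $Y^t-X^t$ has row
sums $(h_t,-h_t)$ and column sums $(h_{t+1},-h_{t+1})$. Two flows with the
same $n$ are compatible, and $h_t$ is the difference of their values of
$y(t)$. An array compatible with a flow is a flow.

We describe $Y-X$ by two kinds of subgraphs of $X$.
\begin{itemize}
\item A \emph{strand} is a directed path with at least one edge, together
with a nonempty set of its nodes, called \emph{sites}. All inner nodes are
sites. The first node may be a site only at time 1, and the last node only
at time $L+1$. Nodes which are not sites are \emph{ends}. To \emph{flip} a
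site is to change its state in this strand, which alters the incident edges
of the strand.
\item A \emph{square} is a pair of edges $\{11,22\}$ or $\{12,21\}$ at one
step. It counts as one site, with no time or state. Flipping it replaces
it by the other pair.
\end{itemize}
A \emph{decomposition} of $(X,Y)$ is a family of edge-disjoint strands and
squares in $X$, called \emph{components}, such that flipping all sites
turns $X$ into $Y$ and sites at the same time have the same state. Sites of
different components are regarded as different. There are then exactly
$|h_t|$ sites at time $t$. They have state 2 if $h_t>0$ and state 1 if
$h_t<0$.

\begin{lemma}\label{lem:decomp}
Every compatible pair has a decomposition.
\end{lemma}

\begin{proof}
Fix $t$ and put $Z=Y^t-X^t$. On four vertices
$\rho_1,\rho_2,\kappa_1,\kappa_2$, give the arc $\rho_i\kappa_j$ the value
$Z_{ij}$, the arc $\rho_2\rho_1$ the value $h_t$, and the arc
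$\kappa_1\kappa_2$ the value $h_{t+1}$. This is an integer circulation on
$K_4$, so it is a sum of simple cycles which agree with it in sign on every
arc they use.

The cycle avoiding the last two arcs flips a square. Every other cycle
replaces one edge $ij$ by one edge $i'j'$. Here $i'\ne i$ exactly when the
cycle uses $\rho_2\rho_1$, and $j'\ne j$ exactly when it uses
$\kappa_1\kappa_2$. By the agreement of signs, the replaced edges can be
taken distinct in $X^t$. For the same reason, apart from squares, exactly
$|h_t|$ of them change their tail and exactly $|h_{t+1}|$ change their
head, in the directions given by the signs of the heights.

At each time $2\le t\le L$, match the edges whose head changes with the
edges whose tail changes. This assembles the strands.
\end{proof}

Let $\dist(X,Y)$ be the least number of sites in a decomposition. Given a
decomposition with set of sites $\cV$ and a subset $U\subset\cV$, let $X_U$
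be the array obtained by flipping $U$. It is compatible with $X$ and $Y$,
and the height of $(X,X_U)$ at time $t$ lies between $0$ and $h_t$.
Splitting strands at the nodes which are not to be flipped gives
\begin{equation}\label{eq:dist}
\dist(X,X_U)\le|U|,\qquad \dist(X_U,Y)\le|\cV\setminus U|.
\end{equation}
We call $U$ \emph{balanced} if $X_U$ has the same totals as $X$, and
\emph{proper} if $\emptyset\ne U\ne\cV$.

\section{Main results}

We begin with the lower bound.

\begin{theorem}\label{thm:lower}
Let $2\le r\le k$ and $q,\ell\ge1$ be integers, and let
\[
T=(r-1)(2q+2)+\ell+4+2(k-r).
\]
There is a schedule with $k$ regimes, exactly $r$ of which recur, for which
\eqref{eq:model} has an indispensable move of degree at least
$\frac12\ell(2q)^{r-1}$. This move changes the initial frequency by
$\frac12(2q)^{r-1}$.
\end{theorem}

The upper bound holds for every schedule, with any number of phases.

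\begin{theorem}\label{thm:upper}
Let $\Bc$ have $k$ regimes, exactly $r$ of which recur.
\begin{enumerate}
\item[(i)] If $r\le1$, then $\md(\Bc)\le Ck$ for an absolute constant $C$.
\item[(ii)] If $r\ge2$, then
$\md(\Bc)\le C_r\,k\prod_{a\ \mathrm{recurs}}L_a$, where $C_r$ depends only
on $r$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Fix $2\le r\le k$. Let $\mu_{k,r}(T)$ be the largest Markov degree of
\eqref{eq:model} over schedules with $k$ regimes of which exactly $r$
recur. As $T\to\infty$,
\[
\Bigl(\frac12-o(1)\Bigr)\Bigl(\frac Tr\Bigr)^r\le\mu_{k,r}(T)\le
C_r\,k\Bigl(\frac Tr\Bigr)^r .
\]
In particular, for fixed $k\ge2$ the largest Markov degree over all
schedules with $k$ regimes is $\Theta(T^k)$.
\end{corollary}

For the left inequality take $q=\lfloor T/(2r)\rfloor$ in
Theorem \ref{thm:lower}, so that $\ell=T/r+O(1)$. The right inequality
follows from Theorem \ref{thm:upper}(ii) and the inequality of arithmetic
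and geometric means.

A schedule with at most three phases has $r\le1$ and $k\le3$, so its Markov
degree is bounded by an absolute constant. The next proposition shows that
this fails for four phases, and that the order $k$ in
Theorem \ref{thm:upper}(i) is optimal.

\begin{proposition}\label{prop:small}\
\begin{enumerate}
\item[(i)] For $q\ge1$ the schedule $AB^3A^qB$ has Markov degree at least
$q=T-6$.
\item[(ii)] The schedule $A_1^2A_2^2\cdots A_k^2$ has Markov degree at least
$2k+1$.
\end{enumerate}
\end{proposition}

\section{Proofs of the main results}

We first give the constructions. Then we prove two lemmas which find a
proper balanced set in any decomposition with many components.
Theorem \ref{thm:upper} follows from them by induction on the distance, in
the spirit of Takemura and Aoki \cite{TA}.

\subsection{The lower bounds}

The construction forces many paths to change state throughout a long phase
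of one regime. The only place where the total of that regime can be
restored is a phase of two steps, in which each path can make up for just
one transition.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
First let $k=r$ and put $d=r-1$. With regimes $B,A_1,\dots,A_d$, put
$W_i=A_i^{2q}A_{i+1}$ for $i<d$ and $W_d=A_d^{2q}$. Take
\[
\Bc=B^2\;W_dB\;W_{d-1}B\cdots W_1B\;A_1\,B^\ell A_1 .
\]
It has $d(2q+2)+\ell+3$ steps, and every regime recurs.

Consider the tables of $n$ paths with no transition $2\to1$, and with no
transition $1\to2$ outside regime $B$. They form a union of fibers. Their
paths have the form $1^t2^{T-t}$, $0\le t\le T$. Such a table is therefore
the same as a sequence of integers $n\ge y(1)\ge\dots\ge y(T)\ge0$ which
drops only at steps of $B$. We name its successive values
\begin{equation}\label{eq:monotone}
n\ge u_0\ge u\ge y_d\ge\dots\ge y_1\ge v_0\ge v_1\ge\dots\ge v_\ell\ge0 .
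\end{equation}
Here $u_0=y(1)$, $u=y(2)$, $y_i$ is the value throughout $W_i$, and
$v_0,\dots,v_\ell$ are the values along the phase $B^\ell$. Since
$X^t_{11}=y(t+1)$ and $X^t_{12}=y(t)-y(t+1)$, fixing the totals amounts to
fixing $n$ and
\begin{align}
b^{A_1}_{11}&=2q\,y_1+v_0+v_\ell, &
b^{A_i}_{11}&=2q\,y_i+y_{i-1}\quad(2\le i\le d),\label{eq:A}\\
b^B_{12}&=u_0-v_\ell, &
b^B_{11}&=u+\sum_{i=1}^dy_i+\sum_{j=0}^\ell v_j .\label{eq:B}
\end{align}

Put
\begin{gather*}
Q=(2q)^{d-1},\qquad g_i=(-1)^i(2q)^{d-i},\qquad
R=(\ell+1)qQ+\sum_{i=1}^dg_i,\\
m=(q+d)Q+g_d+R,\qquad n=m+qQ.
\end{gather*}
Then $g_1=-Q$ and $2qg_i+g_{i-1}=0$. The alternating sum $\sum g_i$ is at
least $-Q$, so $R\ge\ell qQ\ge|g_d|$. Define two tables by
\[
\begin{array}{c|cccc}
 & u_0 & u & y_i & v_0,\dots,v_\ell\\ \hline
\Bx  & m & m & (q+i)Q & 0\\
\Bx' & m+qQ & m-R & (q+i)Q+g_i & qQ
\end{array}
\]
The first row satisfies \eqref{eq:monotone} because $R+g_d\ge0$. In the
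second row $u=y_d$, $y_1=v_0$ and $y_i-y_{i-1}=Q+g_i-g_{i-1}$. The last
number is positive for even $i$, and is at least $Q(1-\frac12-\frac14)$ for
odd $i\ge3$. So the second row also satisfies \eqref{eq:monotone}.
Substitution shows that the rows give the same values in \eqref{eq:A} and
\eqref{eq:B}.

Take any table in their fiber and put $e_i=y_i-(q+i)Q$. By \eqref{eq:A},
$e_{i-1}=-2qe_i$ for $2\le i\le d$, so $Q$ divides $e_1$ and $y_1$. Also
\[
2q\,y_1+v_0+v_\ell=2q(q+1)Q,\qquad 0\le v_\ell\le v_0\le y_1 ,
\]
which gives $qQ\le y_1\le(q+1)Q$. Hence $y_1$ is one of these two bounds.
If $y_1=(q+1)Q$, all $v_j$ are $0$. If $y_1=qQ$, all $v_j$ are $qQ$. In
each case \eqref{eq:A} determines the other $y_i$, and \eqref{eq:B}
determines $u_0$ and $u$. Thus the fiber is $\{\Bx,\Bx'\}$.

The indispensable move $\Bx'-\Bx$ changes $y(1)$ by $qQ=\frac12(2q)^d$. It
changes $y(2)$ by $R$, so its degree is at least
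$R\ge\frac12\ell(2q)^d$.

If $k>r$, append $k-r$ new regimes of two consecutive steps each, with
totals $b_{11}=b_{22}=0$ and $b_{12}=b_{21}=n$. Every path must then
continue by alternating states, and this continuation does give these
totals. The fiber still has two tables, and the degree and the initial
frequencies are unchanged.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:small}]
(i) Let $\omega_{ij}$ be the path which stays at $i$ in the first phase of
$A$, stays at $j$ in the second, and runs through the two phases of $B$ as
follows:
\[
\omega_{11}:1221,\,11;\quad \omega_{12}:1122,\,21;\quad
\omega_{21}:2211,\,12;\quad \omega_{22}:2112,\,22 .
\]
Each of these paths makes each of the four transitions once in regime $B$.
The tables $q\,\omega_{12}$ and $\omega_{21}+(q-1)\omega_{22}$ both have
$b^A_{11}=q$ and $b^A_{12}=b^A_{21}=0$, so they share a fiber. In this
fiber $y(1)+q\,y(5)=q$, hence $y(1)\in\{0,q\}$. Both values occur, so a
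move of degree at least $q$ is needed.

(ii) Here $T=2k+1$. Take the fiber with $n=2k+1$ and $b^{A_i}_{21}=0$,
$b^{A_i}_{12}=2$, $b^{A_i}_{11}=4(k-i)+2$. Two paths switch in each regime,
and the remaining path is constant. If it is $1^T$, the totals hold exactly
when all switches occur at the first step of their regime. If it is $2^T$,
they hold exactly when all switches occur at the second step. So the fiber
consists of two tables with no path in common.
\end{proof}

\subsection{Balanced sets for one regime}

\begin{lemma}\label{lem:one}
Let $X,Y$ be compatible arrays of length $L$, all of whose steps belong to
one regime, with $\sum_tX^t=\sum_tY^t$. Fix a decomposition.
\begin{enumerate}
\item[(a)] If it has more than $44$ components, there is a proper balanced
set.
\item[(b)] If it has more than $44(|h_1|+1)$ components, there is a proper
balanced set which contains all or none of the sites at time $1$.
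\end{enumerate}
\end{lemma}

\begin{proof}
Summing rows and columns over $t$ gives
$\sum_{t=1}^Lh_t=\sum_{t=2}^{L+1}h_t=0$, so $h_1=h_{L+1}$. We identify the
sites at time $L+1$ with those at time $1$ as follows. A strand with sites
at both times is closed up on itself. The other strands with a site at time
$L+1$ are joined bijectively to the other strands with a site at time $1$.
An identified pair now counts as one site.

Call the resulting strands, including the untouched ones, \emph{words}. A
word is closed or has two ends. A closed word contains both states, since
otherwise all $h_t$ would have the same strict sign. In case (b)
\emph{mark} the $\delta=|h_1|$ identified sites. In case (a) mark nothing
and put $\delta=0$. A word has at most one marked site. Joining at most
halves the number of components, so there are now $M>22(\delta+1)$ of them.

Let the \emph{area} $\alpha(U)$ of a set of sites be the number of its
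sites in state 2 minus the number in state 1. The change of $\sum_tX^t$
caused by flipping $U$ has row sums and column sums $(\alpha,-\alpha)$. So
it has the form
\[
\begin{pmatrix}\alpha-\sigma&\sigma\\ \sigma&-\alpha-\sigma\end{pmatrix},
\]
where $2\sigma(U)$ is the change in the number of switches. Call
$(\alpha,\sigma)$ the \emph{type} of $U$. The balanced sets are those of
type $(0,0)$. Types add over sets whose flips affect disjoint sets of
edges. Flipping both nodes of an edge keeps it a stay or keeps it a switch.
Hence a whole component has $\sigma\in\{-1,0,1\}$.

Flipping everything gives a decomposition of $(Y,X)$ on the same sites, in
which every whole component has the opposite type. If $U$ is balanced for
$(Y,X)$, its complement is balanced for $(X,Y)$. Since $M>8$, it suffices
to derive a contradiction from the following assumption.
\begin{quote}
$(*)$ Neither $(X,Y)$ nor $(Y,X)$ has a nonempty set of unmarked sites of
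type $(0,0)$ which meets at most eight components.
\end{quote}
The three claims below also hold with the states interchanged, which
negates areas, and with $X$ and $Y$ interchanged.

\medskip\noindent
\emph{Claim 1. Let $I$ be a set of consecutive sites of a word. Suppose
that $I$ contains a node in state 1, or is adjacent to one in the word.
Then $I$ has a subset of type $(j,0)$ for every $1\le j\le\alpha(I)-1$.}

The sites of $I$ in state 2 form maximal runs, of lengths $m_1,\dots,m_g$
say. Each run has a neighbor in state 1. Flipping the $j_i\le m_i-1$ sites
of the run nearest to this neighbor slides one switch and has type
$(j_i,0)$. Flips in different runs affect different edges. Since $I$ has at
least $g-1$ sites in state 1, $\sum(m_i-1)\ge\alpha(I)-1$. This proves the
claim.

\medskip\noindent
\emph{Claim 2. A word of area at least 6 has a set of unmarked sites which
has type $(2,0)$ for $(X,Y)$ or type $(-2,0)$ for $(Y,X)$.}

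The unmarked sites form at most two blocks of consecutive sites, and one
block $I$ has area at least 3. If Claim 1 applies to $I$, we are done.
Otherwise $I$ and its neighbors are all in state 2. In a closed word they
would make up the whole word, so the word is not closed. Thus $I$ is
adjacent to an end. For $(Y,X)$ the block $I$ is in state 1 and this end is
still in state 2, so Claim 1 applies there with the states interchanged.

\medskip
We now group the components without a marked site into \emph{units}. A
component with $\sigma=0$ is a unit by itself. Components with $\sigma=1$
are paired with components with $\sigma=-1$ as far as possible, and each
pair is a unit. The sum of $\sigma$ over all components is zero, so at most
$\delta$ unmarked components remain. Hence at most $2\delta$ components lie
outside the units.

\medskip\noindent
\emph{Claim 3. A unit of positive area has a subset of type $(1,0)$ or
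$(2,0)$. Hence two such units together have a subset of type $(2,0)$.}

Let the area be $a$. If $a\le2$, take the whole unit. If $a\ge3$, the unit
has a word of area at least 2. If some such word has a node in state 1, use
Claim 1. Otherwise each such word lies entirely in state 2, so it is not
closed and has $\sigma=1$. The unit then consists of one such word, with
$a-a'$ sites, and a partner of type $(a',-1)$ with $a'\le1$. Take the
partner and $2-a'$ consecutive sites of the word. This is possible because
$1\le2-a'<a-a'$, and the type is $(a',-1)+(2-a',1)=(2,0)$.

\medskip
By $(*)$ no unit has area zero. Interchanging $X$ and $Y$ if necessary,
assume that the number $P$ of units of positive area is at least the number
of units of negative area. If $P\le1$, then $M\le4+2\delta$, which is false.
So $P\ge2$. By Claim 3, two positive units supply a set of type $(2,0)$ for
$(X,Y)$ and also a set of type $(-2,0)$ for $(Y,X)$.

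By $(*)$ and Claim 3 there is at most one negative unit. By $(*)$ and
Claim 2 every component outside the positive units has area at least $-5$.
There are at most $2\delta+2$ such components and the total area is zero,
so $P\le5(2\delta+2)$. Therefore
$M\le2P+2\delta+2\le22(\delta+1)$, a contradiction.
\end{proof}

\subsection{Balanced sets for several regimes}

Flipping a long strand can change the total of a regime by a large amount
in two independent directions, one due to stays and one due to switches.
We cut the strands so that only one of these directions survives in each
regime. This is what yields the exponent $r$. Adjacent pieces of a strand
interact, so we then select non-adjacent pieces by a splitting theorem.
Aharoni et al.\ \cite{Ah} make a related topological selection of
independent sets in a path. The final pigeonhole argument with the Steinitz
lemma is the one in \cite{EHK}.

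\begin{lemma}\label{lem:several}
Let $X,Y$ be compatible arrays with the same totals, whose steps belong to
$r$ regimes with $L_1,\dots,L_r$ steps. Put
$\Lambda=(27r)^{3r}L_1\cdots L_r$. A decomposition with more than
$3\Lambda$ components has a proper balanced set.
\end{lemma}

\begin{proof}
Call an edge of a strand \emph{inner} if both its nodes are sites. In each
regime, \emph{cut} equally many inner stays and inner switches, as many as
possible. The uncut inner edges of a regime are then all stays or all
switches. The cuts divide the sites of each strand into intervals. These
intervals and the squares will be called \emph{pieces}. List the pieces as
$P_1,\dots,P_N$, with those of each strand consecutive and in their natural
order. We have $N>3\Lambda$. Let $v_i$ be the change of the totals when
only $P_i$ is flipped.

We claim that
\begin{equation}\label{eq:zero}
v_1+\dots+v_N=0 .
\end{equation}
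Flipping all pieces at once does not change the totals. Its effect differs
from $\sum v_i$ only at the cut edges. Let $E_{ij}$ be the matrix units and
$S=E_{12}+E_{21}-E_{11}-E_{22}$. For $\{i,j\}=\{1,2\}$, the separate
effects minus the joint effect are
\begin{align*}
(E_{ji}-E_{ii})+(E_{ij}-E_{ii})-(E_{jj}-E_{ii})&=S
 &&\text{at a cut stay } ii,\\
(E_{jj}-E_{ij})+(E_{ii}-E_{ij})-(E_{ji}-E_{ij})&=-S
 &&\text{at a cut switch } ij .
\end{align*}
These cancel in each regime, which proves \eqref{eq:zero}.

The change $V$ of the total of one regime has entry sum zero. So it is
determined by the three integers
\[
(V_{11}-V_{22},\ V_{12}-V_{21},\ V_{12}+V_{21}).
\]
In these coordinates a stay inside a piece contributes $(\pm2,0,0)$, a
switch inside a piece contributes $(0,\pm2,0)$, and a square contributes
$(0,0,\pm2)$. Each of the at most two edges on the boundary of a piece
contributes $(\pm1,\pm1,\pm1)$. Put $m=3r$. Since each regime has only one
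kind of uncut inner edge, all $v_i$ lie in one box
$K\subset{\mathbb R}^m$, centered at the origin, whose half-sides for
regime $a$ are $2L_a,2,2$ in some order. Let $\|\cdot\|$ be the norm with
unit ball $K$.

Apply Proposition \ref{prop:classical}(i) to the function equal to
$(-1)^iv_i$ on $(i-1,i]$. Discard the at most $m$ indices $i$ for which
$(i-1,i]$ contains a point of sign change. For a remaining index let
$\varepsilon_i$ be the sign on $(i-1,i)$. Divide the remaining indices into
$H_+$ and $H_-$ according to the sign of $(-1)^i\varepsilon_i$. If $i$ and
$i+1$ both remain, then $\varepsilon_i=\varepsilon_{i+1}$. So neither class
contains two consecutive indices.

Put $w_\pm=\sum_{i\in H_\pm}v_i$. By \eqref{eq:zero}, $\|w_++w_-\|\le m$.
By the vanishing of the integral, $\|w_+-w_-\|\le m$. Thus
$\|w_\pm\|\le m$. Let $H$ be the larger class and $w$ its sum. Then
$|H|\ge(N-m)/2\ge\Lambda$.

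Apply Proposition \ref{prop:classical}(ii) to the $v_i$, $i\in H$, together
with $m$ copies of $-w/m$, and then delete these copies. This orders $H$ so
that all $|H|+1$ partial sums, including the empty one, lie in $2mK$. The
number of integer points of $2mK$ is
\[
\prod_{a=1}^r(8mL_a+1)(8m+1)^2\le\Lambda .
\]
Two partial sums therefore coincide, and some nonempty $J\subset H$ has
$\sum_{i\in J}v_i=0$.

Let $U=\bigcup_{i\in J}P_i$. As $J$ has no two consecutive indices, $U$ is
proper and its pieces affect disjoint sets of edges. So flipping $U$
changes the totals by $\sum_{i\in J}v_i=0$.
\end{proof}

\subsection{The upper bound}

It remains to show that single phases do not raise the exponent. Here
Proposition \ref{prop:known}(iii) plays the role which slow-varying Markov
bases play for toric fiber products \cite{EKS}.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $M=44$ if $r\le1$, and $M=3(27r)^{3r}\prod_{a\ \mathrm{recurs}}L_a$ if
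$r\ge2$. Put $D=92kM$. For flows $X,Y$ with the same totals, write
$X\sim Y$ if their tables are connected by moves of degree at most $D$.
This is well defined by Proposition \ref{prop:known}(i). We show that it
always holds.

If a single phase of regime $a$ runs from time $t$ to time $t'$, then
\begin{equation}\label{eq:ends}
y(t)-y(t')=b^a_{12}-b^a_{21}.
\end{equation}
Hence the heights of $(X,Y)$ satisfy $h_t=h_{t'}$. Call this number the
height of the phase. The \emph{core} $X^\circ$ is the array obtained from
$X$ by deleting the steps of all single phases and closing the gaps. It
need not be a flow. But by \eqref{eq:ends}, $X^\circ$ and $Y^\circ$ are
compatible, and they have the same totals. Each deleted phase is located at
one time of the core, and its height is the height of the cores at that
time.

\medskip\noindent
\emph{Step 1. If $X^\circ=Y^\circ$ and all single phases have height zero,
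then $X\sim Y$.}

Apply Proposition \ref{prop:known}(ii) in one single phase at a time. Each
move keeps the frequencies at both boundaries of the phase, so it turns the
whole flow into a flow. It replaces at most two directed paths, so
Lemma \ref{lem:degree} applies.

\medskip\noindent
\emph{Step 2. If $(X^\circ,Y^\circ)$ has a decomposition with at most $M$
components and all single phases have height at most $M$ in absolute value,
then $X\sim Y$.}

Fix a single phase. Consider pairs $(\tilde X,\tilde Y)$ of flows on this
phase which have the prescribed total and start with the same frequencies
as $X$ and $Y$, respectively. Choose a pair of least distance and a
decomposition attaining it.

This decomposition has at most $44(M+1)$ components. Otherwise
Lemma \ref{lem:one}(b) gives a proper balanced $U$ such that the flow
$\tilde X_U$ has the initial frequency of $\tilde X$ or of $\tilde Y$.
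Replacing that member of the pair by $\tilde X_U$ would decrease the
distance, by \eqref{eq:dist}.

By Step 1 we may assume that $X$ and $Y$ restrict to the chosen pair on
every single phase. A square consists of two directed paths. A strand of
the core, split at the deleted phases, consists of at most $k$ directed
paths of $X$. So all components together consist of at most
\[
2kM+88k(M+1)\le D
\]
edge-disjoint directed paths of $X$. Deleting them leaves an array which is
entrywise at most $Y$, and Lemma \ref{lem:degree} gives $X\sim Y$.

\medskip\noindent
\emph{Step 3. The general case.}

Let a single phase have height $h$, and let $e$ be an integer between $0$
and $h$. By Proposition \ref{prop:known}(iii) there is a flow on this phase
with the prescribed total whose value of $y$ at the start exceeds that of
$X$ by $e$. By \eqref{eq:ends} the same excess occurs at the end. Call such
a flow an \emph{$e$-filling}.

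If $r=0$, all phases have the same height $h$. For each $e$ between $0$ and
$h$, a choice of $e$-fillings forms a flow with the totals of $X$. By
Step 2, flows obtained from equal or consecutive values of $e$ are
equivalent. Hence $X\sim Y$.

If $r\ge1$, use induction on $\dist(X^\circ,Y^\circ)$, and take a
decomposition attaining this distance. If it has at most $M$ components,
all heights have absolute value at most $M$, because a strand has at most
one site at each time. Then Step 2 applies.

Otherwise Lemma \ref{lem:one}(a) for $r=1$, or Lemma \ref{lem:several} for
$r\ge2$, gives a proper balanced set $U$. At the location of each single
phase, the height $e$ of $(X^\circ,X^\circ_U)$ lies between $0$ and the
height of the phase. Insert an $e$-filling there into $X^\circ_U$. The
resulting array $X'$ is compatible with $X$, so it is a flow, and it has
the same totals. By \eqref{eq:dist} its core is strictly closer to
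$X^\circ$ and to $Y^\circ$ than these are to each other. By induction
$X\sim X'\sim Y$.
\end{proof}

\section{A numerical example}

Take $k=r=2$, $q=2$ and $\ell=3$ in Theorem \ref{thm:lower}. Then $T=13$
and
\[
\Bc=BB\,AAAA\,B\,A\,BBB\,A,\qquad
b^A=\begin{pmatrix}12&0\\0&54\end{pmatrix},\quad
b^B=\begin{pmatrix}12&9\\0&45\end{pmatrix}.
\]
The fiber consists of the two tables of $n=11$ paths in
Table \ref{tab:example}.

\begin{table}[htbp]
\centering
\caption{A fiber with two tables}
\label{tab:example}
\medskip
\begin{tabular}{c|cc}\hline
path & $\Bx$ & $\Bx'$\\ \hline
2222222222222 & 2 & 0\\
1222222222222 & 0 & 9\\
1122222222222 & 6 & 0\\
1111111222222 & 3 & 0\\
1111111111111 & 0 & 2\\ \hline
initial frequency & 9 & 11\\ \hline
\end{tabular}
\end{table}

Under \eqref{eq:model} their conditional probabilities are proportional to
$11!/(2!\,6!\,3!)=4620$ and $11!/(9!\,2!)=55$. Suppose that $\Bx'$ is
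observed. Let us test \eqref{eq:model} against the model with an initial
parameter favoring state 1, rejecting for large initial frequency. The
exact $p$-value is $55/4675=1/85\approx0.012$. A sampler restricted to
moves of degree at most ten never leaves $\Bx'$ and reports the
$p$-value~1.

\section{Concluding remarks}

For a fixed number of regimes, the boundedness found in \cite{HT} persists
for all schedules with at most one recurring regime. With $r\ge2$ recurring
regimes the worst case has order $T^r$. If the number of regimes may grow
with $T$, the degree can be exponential. Indeed Theorem \ref{thm:lower}
with $r=k$, $q=2$ and $\ell=1$ gives $T=6k-1$ and an indispensable move of
degree at least $2^{(T-8)/3}$. This happens for a model nested between two
models of Markov degree at most three.

Corollary \ref{cor} concerns the worst schedule, and the fibers used for it
have zeros in their totals. We have not determined the order of growth for
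particular families such as periodic schedules, or for fibers with positive
totals. Our constants are also not optimized. The proof gives $C=4048$ in
Theorem \ref{thm:upper}(i), while Proposition \ref{prop:small}(ii) gives
the lower bound $2k+1$. By \cite{HT} the latter is the exact maximum for
$k=1$. We do not know whether it is the exact maximum over schedules with
$r\le1$ for every $k$.

\end{document}
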